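\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\lst}{\widetilde}
\newcommand{\one}{\mathbf{1}}
\newcommand{\snew}{\mathsf{new}}
\newcommand{\sdone}{\mathsf{done}}
\newcommand{\arr}{\mathrm{arr}}
\newcommand{\tg}{\mathrm{tag}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\cl}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\spr}{sp}

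\title{Priority Scheduling with Local Preemption Overhead\\under Batch Markovian Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The time a server loses to preemption depends on exactly when the preempting jobs arrive. Ramakrishna, Peng, and Scully recently analyzed response time under static priority with preemption overhead, assuming Poisson arrivals and one particular pause-and-resume protocol. They asked for a single object from which the ingredients of such an analysis can be computed for other protocols.

We find the \emph{exact stability region} of static priority for a much larger family of single-server models. For stable models with a unique steady state, we find the \emph{response time transform of every class}. Arrivals may form any multiclass batch Markovian process with finitely many phases and finite rates. The overhead dynamics need only be \emph{local}: a stretch of service may depend on the state of the job being served, on the phase, and on the arrivals during that stretch, but not on the jobs already waiting. Our formula is recursive and uses one object, the \emph{ordered segment transform}, whose arguments are $2\times2$ matrices. We show that scalar arguments would not suffice.

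For Poisson arrivals and the original protocol, we obtain a one-line formula that corrects the earlier one. For Markovian arrivals, we show that the Poisson stability threshold can be wrong by an arbitrarily large factor in either direction, and that \emph{lengthening} the pause overhead can enlarge the stability region by an arbitrarily large factor.
\end{abstract}

\section{Introduction}

A preemptive priority scheduler protects urgent jobs by interrupting the others. Each interruption has a price, since the interrupted job must be put away and later brought back. Ramakrishna, Peng, and Scully \cite{RPS} study this \emph{preemption overhead} in the multiclass M/G/1. Their main theorem \cite[Theorem~5.1]{RPS} is a formula for the Laplace-Stieltjes transform of the response time $T_k$ of class~$k$.

That theorem has two limitations. First, it requires Poisson arrivals. The assumption matters more with overhead than without it, because the arrival pattern now determines how much work the server must do. Ten urgent jobs may cause one preemption if they come together and ten if they come apart. Second, it covers one overhead protocol. It is built from a job joint transform $\lst{\mathcal J}_k$ and an extra work distribution $X_k^*$, and the latter is found by a case analysis specific to the protocol. The authors leave open the problem of finding a natural object that yields both \cite[Section~6]{RPS}.

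We remove both limitations. Our main result (Theorem~\ref{thm:main}) gives \emph{the response time transform under static priority for every local overhead model with finitely many phases}, provided the model is stable and has a unique steady state. This includes the protocol of \cite{RPS} with general size and overhead distributions and with batch Markovian arrivals that may be correlated across classes.

The result also says something new about the original M/G/1 model, where it becomes
\begin{equation}\label{eq:intro}
\lst T_k(\theta)=\frac{h}{\theta-\lambda_k(1-h)}
\Bigg((1-\rho)\eta+\sum_{j=k+1}^n\sigma_j\bigg(\eta\,\lst C_j(\eta)
+\lambda_{<j}\,\frac{1-\lst C_j(\eta)\lst D_j(\eta)}{\lst D_j(\lambda_{<j})}\bigg)\Bigg).
\end{equation}
Here $C_j$ and $D_j$ are the pause and resume overheads, $\sigma_j$ and $\rho$ are loads, and $h$ and $\eta$ come from busy period transforms (Corollary~\ref{cor:closed}). Equation~\eqref{eq:intro} corrects the formula stated in \cite{RPS}, whose mixture weights need not sum to one (Remark~\ref{rem:correction}).

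\subsection{Challenges and New Techniques}

With Poisson arrivals, a busy period is a Galton-Watson tree of jobs, and its length does not depend on the order in which the tree is explored. This is the basis of \cite{RPS}. With Markovian arrivals, a job's overhead depends on the phases in which it is served, and those phases depend on the jobs served before it. Effective sizes are no longer independent, and a class has no effective size distribution that can be computed in isolation. The usual substitute, which is to track the workload, is also unavailable: the work needed by the jobs now present depends on future arrivals.

We therefore keep track of order, using matrices in two ways. We substitute \emph{first-passage matrices} for the variables that count arrivals, one class at a time and in priority order. This accounts for the phase changes during busy periods. We also give the transform itself \emph{matrix arguments}, which are multiplied in the order in which events occur. One $2\times2$ choice of arguments tags an arrival, counts the jobs of its class that came before it, and measures the time that passes after it. This replaces the case analysis for $X_k^*$ with one entry of a matrix product.

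\subsection{Contributions and Outline}

After defining local models in Section~\ref{sec:model}, we:
\begin{itemize}
\item Define the ordered segment transform, compute busy period transforms from it, and give a necessary and sufficient condition for stability (Section~\ref{sec:stability}).
\item Evaluate these transforms for pause and resume overhead under batch Markovian arrivals (Section~\ref{sec:pause}).
\item Prove the response time formula (Section~\ref{sec:response}).
\item Specialize to Poisson arrivals, answering the question of \cite{RPS} and proving \eqref{eq:intro}, and show how differently stability behaves under Markovian arrivals (Section~\ref{sec:special}).
\end{itemize}

\subsection{Prior Work}

\paragraph{Priority queues with overhead.}
The closest work is \cite{RPS}. We take from it the pause-and-resume protocol, the idea of a joint transform of service and arrivals, and the division of the schedule into segments, superjobs, and supersetups. Superjobs are close to Gaver's completion times \cite{Gaver}. Earlier analyses of priority queues with specific switching rules include \cite{Mevert,Eisenberg,VK,Miskoy}, and Goerg \cite{Goerg} computes mean response time under SRPT with overhead. All of these assume Poisson arrivals. Ernst, Asmussen, and Hasenbein \cite{EAH} study stability and busy periods when arrival rates depend on the class in service.

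\paragraph{Preemption under Markovian arrivals.}
Preemptive priority without overhead has been analyzed under Markovian arrivals in \cite{TH,ALH,Horvath}. He and Alfa \cite{HA} and Asmussen and Glynn \cite{AG} treat last-come first-served queues in which preempted work is repeated. The latter paper shows that stability there depends on more than the arrival rate. We know of no earlier response time analysis of priority scheduling that combines Markovian arrivals with pause and resume overhead.

\paragraph{Matrix methods.}
Our first-passage matrices are Neuts's $G$ matrices \cite{Neuts}. Our count of waiting jobs (Lemma~\ref{lem:generations}) is a form of Ramaswami's formula \cite{Ramaswami}, which we prove directly to avoid irreducibility assumptions. Class-by-class first-passage recursions appear for the M/M/1 priority queue in \cite{SSAH}. Encoding ordered events by noncommuting variables is classical \cite{Fliess}, as is reading integrals off block triangular matrices \cite{VanLoan}.

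\section{System Model}\label{sec:model}

A single server serves jobs of classes $1,\dots,n$. A smaller index means better priority, and each class is served first-come first-served (FCFS). The system has a \emph{phase} in $\{1,\dots,m\}$, which holds the state of the arrival process and any other shared information.

\subsection{Local Overhead Models}

The server works in \emph{segments}. Each segment belongs to one job and may mix useful work with overhead. The boundaries between segments are \emph{decision epochs}.

\begin{definition}
A \emph{history} $w$ consists of a length $L\in[0,\infty)$ and a finite list of arrivals $(t_1,c_1),\dots,(t_r,c_r)$, with times $0\le t_1\le\dots\le t_r\le L$ and classes $c_1,\dots,c_r$. The order of the list breaks ties for FCFS. We write $A_i$ for the number of class~$i$ arrivals in $w$.
\end{definition}

\begin{definition}\label{def:local}
In a \emph{local model}, each class~$k$ job has a state in a standard Borel space $\mathbb X_k$. It arrives in state $\snew$, and its state changes only in its own segments. At each decision epoch, the server runs a segment of the best-priority job present. The segment produces
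\begin{itemize}
\item a history, whose arrivals join the system;
\item the next phase; and
\item the job's next state, which is in $\mathbb X_k$ or is $\sdone$. In the latter case the job departs at the end of the segment.
\end{itemize}
Given the past, the joint law of these three depends only on the job's class, the job's state, and the current phase. If no job is present, the server runs an \emph{idle segment}, which we regard as the only segment of a dummy job of class~$n+1$.
\end{definition}

The joint law is otherwise arbitrary. Local models can therefore express preemptible resumes, preempt-repeat service, overheads that depend on the job's progress or on the preempting class, and arrival rates that depend on the class in service. They can express a server that yields only after several urgent arrivals. By storing the last class served in the phase, they can also express changeover times. They cannot express overheads that depend on the queue lengths at the start of a segment.

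\subsection{The Pause-Resume Model}\label{sec:model:pause}

Our main example is the protocol of \cite{RPS}, fed by a marked batch Markovian arrival process \cite{HN}. A \emph{batch} $c=(c_1,\dots,c_r)$ is a nonempty list of classes, with size $|c|=r$. The phase moves from $e$ to $e'$ and brings batch $c$ at rate $(\Lambda_c)_{ee'}$. For $e'\ne e$, it moves without arrivals at rate $(\Lambda_0)_{ee'}$. The diagonal of $\Lambda_0$ makes $\Lambda_0+\sum_c\Lambda_c$ a generator. We assume that this generator is irreducible, that $\sum_c|c|\Lambda_c$ is finite, and that every class has positive arrival rate.

Class~$k$ sizes, pauses, and resumes are independent draws from nonnegative distributions $S_k$, $C_k$, and $D_k$ with finite means. A class~$<k$ arrival stops work on a class~$k$ job and starts a pause. When a paused job is next selected, a resume starts. Neither overhead can be interrupted. If a class~$<k$ job arrives during the resume, the resume \emph{fails} and is followed by another pause. Otherwise work continues where it stopped.

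This is a local model. The state of a paused job is its remaining size, a segment ends when a pause ends or the job completes, and an idle segment ends with the next batch.

\subsection{Stability and Response Time}

The \emph{cost} of a segment is $1+L+\sum_iA_i$, so total cost accounts for segments, time, and arrivals. We always assume that idle segments have finite expected cost. An \emph{empty epoch} is a decision epoch with no jobs present, and a \emph{cycle} runs from one empty epoch to the next.

\begin{definition}
A local model is \emph{stable} if, from every phase and every finite set of unstarted jobs, the expected total cost until the first empty epoch is finite.
\end{definition}

For response time we also need a unique steady state in which every class appears.

\begin{assumption}\label{as:steady}
The Markov chain of phases at successive empty epochs has a unique stationary distribution $\pi$. In a cycle started from $\pi$, each class arrives with positive probability.
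\end{assumption}

Every stable pause-resume model satisfies this assumption (Lemma~\ref{lem:regular}). We define $T_k$ as the limiting empirical distribution of the response times of class~$k$ jobs, starting from an empty system. Theorem~\ref{thm:main} shows that the limit exists almost surely.

\subsection{Notation}

We write $\lst V(\theta)=\E[e^{-\theta V}]$, also when $\theta$ is a square matrix. We write $\one$ for a column of ones and $\spr$ for spectral radius. If $P(y)=\sum_rP_ry^r$ has matrix or row vector coefficients, its \emph{right substitution} is
\[
P[y\to X]=\sum_{r\ge0}P_rX^r .
\]
The series we substitute into have nonnegative coefficients, so sums may be rearranged freely. We allow infinite coefficients, with $0\cdot\infty=0$, and we compare series coefficientwise. Appendix~\ref{app:notation} lists the main symbols.

\section{Stability and Busy Periods in Local Models}\label{sec:stability}

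We first divide the schedule into the units that matter to class~$k$. We then compute their transforms and deduce the stability condition. Proofs are in Appendix~\ref{app:stability}.

\subsection{Superjobs, Supersetups, and Descents}

\begin{definition}
A \emph{$k$-epoch} is a decision epoch at which no class~$<k$ job is present and all class~$k$ jobs present are unstarted.
\begin{itemize}
\item[(a)] The \emph{$k$-extension} of a class~$\ge k$ segment is that segment, continued until the first subsequent decision epoch with no class~$<k$ job present.
\item[(b)] A \emph{class~$k$ block} runs from one $k$-epoch to the next. It is a \emph{superjob} if a class~$k$ job is present at its start, and a \emph{supersetup} otherwise.
\item[(c)] A \emph{class~$k$ descent} runs from a $k$-epoch with some number $q\ge1$ of class~$k$ jobs to the first later $k$-epoch with $q-1$ of them.
\end{itemize}
\end{definition}

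A superjob consists of the $k$-extensions of the segments of one class~$k$ job. It can outlast that job's \emph{residence}, which runs from the job's start to its departure, because class~$<k$ jobs may arrive during the final segment. A supersetup is the $k$-extension of one class~$>k$ segment. A class~$n+1$ superjob is by convention a cycle. By locality, the law of a superjob or a descent depends on the past only through its initial phase.

\subsection{The Ordered Segment Transform}

\begin{definition}\label{def:ost}
A \emph{mark} of dimension $d$ is a tuple $(\Theta,Z_1,\dots,Z_n)$ of nonnegative $d\times d$ matrices, with $\Theta$ diagonal. It assigns to each history the weight
\[
\mu(w)=e^{-t_1\Theta}Z_{c_1}e^{-(t_2-t_1)\Theta}Z_{c_2}\cdots Z_{c_r}e^{-(L-t_r)\Theta}.
\]
The \emph{transform} of a random piece of the schedule with history $w$ is the $dm\times dm$ matrix of power series in $y_1,\dots,y_n$ whose entry in row $(a,e)$ and column $(a',e')$ is
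\[
\E\Big[\mu(w)_{aa'}\prod_iy_i^{A_i}\,;\ \text{the piece ends, and its final phase is }e'\ \Big|\ \text{initial phase }e\Big].
\]
The \emph{ordered segment transform} $\lst K_k(x,dx')$ is the transform of one class~$k$ segment from job state $x$, restricted to the event that the next state is in $dx'$. We write $\lst K_k(x)$ for its total over all next states, including $\sdone$.
\end{definition}

The weight of a concatenation of histories is the product of their weights. So \emph{the transforms of consecutive pieces multiply} whenever the second piece depends on the past only through the phase.

We use three marks. The \emph{scalar mark} has $d=1$, $\Theta=\theta$, and $Z_i=1$. The \emph{trivial mark} is the scalar mark with $\theta=0$. A bar over a transform means the trivial mark with every $y_i=1$. The \emph{class~$k$ tagging mark} has
\[
\Theta=\begin{pmatrix}0&0\\0&\theta\end{pmatrix},\qquad
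Z_k=\begin{pmatrix}z&1\\0&1\end{pmatrix},\qquad Z_i=I\quad(i\ne k),
\]
where $z$ is one more power series variable. If the class~$k$ arrivals in $w$ occur at times $s_1\le\dots\le s_{A_k}$, then multiplying out gives
\begin{equation}\label{eq:tag}
\mu(w)=\begin{pmatrix}z^{A_k}&\tau_{z,\theta}(w)\\0&e^{-\theta L}\end{pmatrix},
\qquad
\tau_{z,\theta}(w)=\sum_{p=1}^{A_k}z^{p-1}e^{-\theta(L-s_p)}.
\end{equation}

\subsection{Busy Period Transforms}

Fix a mark. For $k=1,\dots,n+1$ in turn, define
\begin{align}
\cl{P}{k}&=P[y_1\to G_1][y_2\to G_2]\cdots[y_{k-1}\to G_{k-1}],\label{eq:clear}\\
\Phi_k&=\sum_{s\ge0}\Phi_k^{(s)},\qquad \Phi_k^{(0)}=I\delta_{\snew},\qquad
\Phi_k^{(s+1)}(dx')=\int\Phi_k^{(s)}(dx)\,\cl{\lst K_k(x,dx')}{k},\label{eq:Phi}\\
F_k&=\int\Phi_k(dx)\,\lst K_k(x,\{\sdone\}),\qquad H_k=\cl{F_k}{k},\label{eq:FH}\\
G_k&=\text{the least nonnegative solution of }G=H_k[y_k\to G]\qquad(k\le n).\label{eq:G}
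\end{align}
Substitutions are performed from left to right, $\Phi_k$ is a measure on $\mathbb X_k$, and $G_k$ is a series in $y_{k+1},\dots,y_n$.

\begin{theorem}[Busy Period Transforms]\label{thm:busy}
In any local model, the following hold when $y_1,\dots,y_{k-1}$ are set to $1$.
\begin{itemize}
\item[(a)] For $j\ge k$, the $k$-extension of a class~$j$ segment from state $x$, restricted to next state in $dx'$, has transform $\cl{\lst K_j(x,dx')}{k}$.
\item[(b)] A class~$k$ residence has transform $F_k$, and a class~$k$ superjob has transform $H_k$. Moreover, $\bar\Phi_k(dx)_{ee'}$ is the expected number of segments that a class~$k$ job started in phase $e$ begins in state $dx$ and phase $e'$.
\item[(c)] With $y_k$ also set to $1$, a class~$k$ descent has transform $G_k$. Iterating \eqref{eq:G} from $0$ converges monotonically to $G_k$.
\end{itemize}
\end{theorem}

Under the class~$k$ tagging mark with every $y_i=1$, we name the $m\times m$ blocks of $H_k$ as follows:
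\[
H_k=\begin{pmatrix}H_k^\arr(z)&H_k^\tg(z,\theta)\\0&H_k^\len(\theta)\end{pmatrix}.
\]
By \eqref{eq:tag}, $H_k^\arr$ counts the class~$k$ arrivals in a superjob and $H_k^\len$ measures its length. We write $F_k^\len(\theta)$ for the lower right block of $F_k$.

\subsection{The Stability Region}

The \emph{backlog} of a class~$k$ block is the number of class~$k$ jobs present at its start, excluding the one it serves, if any. A block with backlog $q$ and $r$ class~$k$ arrivals ends with $q+r$ class~$k$ jobs present. It is therefore followed by $r$ consecutive descents, unless one of them never ends. We call the first superjobs of these descents the \emph{children} of the block.

\begin{observation}\label{obs:children}
For $0\le i<r$, the child that starts after $r-1-i$ of these descents has backlog $q+i$. The phase transition matrix from the end of the block to the start of this child is $\bar G_k^{\,r-1-i}$.
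\end{observation}

For $P(z)=\sum_rP_rz^r$, we accordingly define
\begin{equation}\label{eq:Delta}
\Delta_kP(z)=\sum_{r\ge1}\sum_{i=0}^{r-1}z^iP_r\,\bar G_k^{\,r-1-i},
\qquad M_k=\Delta_kH_k^\arr(1).
\end{equation}
If $P$ counts blocks by class~$k$ arrivals and final phase, then $\Delta_kP$ counts their children by increase in backlog and initial phase.

\begin{lemma}\label{lem:generations}
Consider a class~$k$ descent started in phase $e$. The expected number of its superjobs that start in phase $e'$, with backlog exceeding that of its first superjob by $i$, is the $(e,e')$ entry of the coefficient of $z^i$ in $\sum_{g\ge0}(\Delta_kH_k^\arr(z))^g$.
\end{lemma}

Let $\kappa_k(x)$ be the column vector of expected costs of a class~$k$ segment from state $x$, indexed by phase. Let $\kappa_k=\int\bar\Phi_k(dx)\kappa_k(x)$, the expected cost of a job's own segments.

\begin{theorem}[Stability Region]\label{thm:stability}
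A local model is stable if and only if, for every $k\le n$, both $\kappa_k$ and $M_k$ are finite and
\[
\spr(M_k)<1 .
\]
In that case cycles have finite expected cost. We always have $M_k\one\le(H_k^\arr)'(1)\one$, with equality if the model is stable.
\end{theorem}

\section{Deriving the Transforms for the Pause-Resume Model}\label{sec:pause}

In the pause-resume model, the sum over segments in \eqref{eq:Phi} can be carried out explicitly. Fix a mark and let
\[
\Gamma=I\otimes\Lambda_0-\Theta\otimes I+\sum_{c=(c_1,\dots,c_r)}y_{c_1}\cdots y_{c_r}\,(Z_{c_1}\cdots Z_{c_r})\otimes\Lambda_c .
\]
Let $\Gamma_k$ be $\Gamma$ with $y_1=\dots=y_{k-1}=0$, which deletes the batches containing a class~$<k$ job. Define
\begin{gather*}
U_k=(\Gamma-\Gamma_k)\,\lst C_k(-\Gamma),\qquad
V_k=\big(\lst D_k(-\Gamma)-\lst D_k(-\Gamma_k)\big)\,\lst C_k(-\Gamma),\\
Q_k=\Gamma_k+\cl{U_k}{k}\,\big(I-\cl{V_k}{k}\big)^{-1}\,\lst D_k(-\Gamma_k).
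\end{gather*}
The inverse denotes a geometric series. Exponentials of series are read through the expansion
\begin{equation}\label{eq:dyson}
e^{t(N+O)}=\sum_{r\ge0}\int_{0<t_1<\dots<t_r<t}e^{t_1N}Oe^{(t_2-t_1)N}\cdots Oe^{(t-t_r)N}\,dt_1\cdots dt_r,
\end{equation}
whose terms are nonnegative in each use below.

\begin{theorem}\label{thm:pause}
In the pause-resume model, for every mark and every $k\le n$,
\[
F_k=H_k=\lst S_k(-Q_k),\qquad\text{and}\qquad
\lst K_{n+1}(\snew)=(-\Gamma_{n+1})^{-1}(\Gamma-\Gamma_{n+1}).
\]
\end{theorem}

\begin{proof}
An interval of length $t$, restricted to having no arrivals, has transform $e^{-t\Theta}\otimes e^{t\Lambda_0}=e^{t\Gamma_{n+1}}$. A batch in $dt$ contributes $(\Gamma-\Gamma_{n+1})\,dt$. Integrating over the time of the first batch gives the idle segment. Summing over the number and times of the batches, as in \eqref{eq:dyson}, shows that an unrestricted interval has transform $e^{t\Gamma}$. In the same way, an interval with no class~$<k$ arrival has transform $e^{t\Gamma_k}$.

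Hence a preempting batch in $dt$ followed by a pause has transform $U_k\,dt$. A failed resume followed by a pause has transform $V_k$. A successful resume has transform $\lst D_k(-\Gamma_k)$. A pause ends a segment, so by Theorem~\ref{thm:busy}(a), clearing the class~$<k$ jobs after it amounts to applying $\cl{\cdot}{k}$. Any earlier part of that segment is a left factor free of $y_1,\dots,y_{k-1}$, and such factors pass through $\cl{\cdot}{k}$.

Summing over the number of failed resumes, an interruption that begins in $dt$ and lasts until work continues has transform $(Q_k-\Gamma_k)\,dt$. Now condition on the size being $s$, and sum over the amounts of completed work at which interruptions occur. By \eqref{eq:dyson} with $N=\Gamma_k$, the result is $e^{sQ_k}$. Averaging over $s$ gives the transform of the residence. The final segment has no class~$<k$ arrival, so $F_k$ is free of $y_1,\dots,y_{k-1}$ and $H_k=F_k$.
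\end{proof}

The side conditions of our general results are automatic in this model.

\begin{lemma}\label{lem:regular}
In the pause-resume model, every $\kappa_k$ is finite and idle segments have finite expected cost. If the model is stable, Assumption~\ref{as:steady} holds.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:stability}.
\end{proof}

\section{Computing Response Time}\label{sec:response}

The recursion of Section~\ref{sec:stability} runs from the best class to the worst. Response time needs a second recursion in the opposite direction, because class~$k$ jobs also wait for segments of worse classes. It starts from $\pi$, which by Theorem~\ref{thm:busy}(b) is the stationary row vector of $\bar H_{n+1}$.

\begin{theorem}\label{thm:main}
Consider a stable local model satisfying Assumption~\ref{as:steady}. Let $\alpha_{n+1}=\pi$. For $k=n,\dots,1$, define row vectors of length $m$ by
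\begin{gather}
\big(v_k^\arr(z),\ v_k^\tg(z,\theta)\big)=\sum_{j=k+1}^{n+1}\int\big(\alpha_j\bar\Phi_j(dx),\ 0\big)\,\cl{\lst K_j(x)}{k},\label{eq:v}\\
u_k(z)=\Delta_kv_k^\arr(z)\,\big(I-\Delta_kH_k^\arr(z)\big)^{-1},\qquad\alpha_k=u_k(1),\label{eq:u}
\end{gather}
where $\cl{\lst K_j(x)}{k}$ is taken under the class~$k$ tagging mark with $y_k=\dots=y_n=1$. Then $T_k$ exists, and for $\theta\ge0$,
\begin{equation}\label{eq:main}
\lst T_k(\theta)=\frac{1}{\alpha_k\one}\,
\Big(v_k^\tg(z,\theta)+u_k(z)H_k^\tg(z,\theta)\Big)\big[z\to H_k^\len(\theta)\big]\;F_k^\len(\theta)\,\one .
\end{equation}
\end{theorem}

The proof has two steps. We first count the supersetups and superjobs in a cycle. We then tag each class~$k$ job within the block during which it arrives. Throughout, expectations refer to one cycle with initial phase distributed as $\pi$. Empty epochs are $k$-epochs, so for each $k$ the cycle is a concatenation of class~$k$ blocks.

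\subsection{Counting Supersetups and Superjobs}

\begin{lemma}\label{lem:count}
For every $k\le n$:
\begin{itemize}
\item[(a)] The $e$th entries of $v_k^\arr(z)$ and $v_k^\tg(z,\theta)$ are the expected sums of $z^{A_k}$ and $\tau_{z,\theta}$, respectively, over the class~$k$ supersetups that end in phase $e$.
\item[(b)] The $e$th entry of the coefficient of $z^q$ in $u_k(z)$ is the expected number of class~$k$ superjobs that start in phase $e$ with backlog $q$.
\item[(c)] The $e$th entry of $\alpha_k$ is the expected number of class~$k$ jobs that start in phase $e$.
\end{itemize}
\end{lemma}

\begin{proof}
A cycle contains exactly one idle segment, so (c) holds for class~$n+1$. Suppose (c) holds for all classes $j>k$.

Every job that starts in the cycle finishes in it. So by Theorem~\ref{thm:busy}(b), the vector $\alpha_j\bar\Phi_j(dx)$ counts the class~$j$ segments from state $dx$ by initial phase. The class~$k$ supersetups are exactly the $k$-extensions of these segments, for $j>k$. Multiplying by $(\alpha_j\bar\Phi_j(dx),0)$ selects the first row of the weight \eqref{eq:tag}, so Theorem~\ref{thm:busy}(a) gives (a).

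A supersetup with $r$ class~$k$ arrivals is followed by $r$ descents, and then by another supersetup or the end of the cycle. Every superjob of the cycle lies in exactly one such descent. Supersetups have backlog $0$, so by Observation~\ref{obs:children}, $\Delta_kv_k^\arr(z)$ counts the first superjobs of these descents by backlog and initial phase. By Lemma~\ref{lem:generations}, all superjobs are counted by
\[
\Delta_kv_k^\arr(z)\sum_{g\ge0}\big(\Delta_kH_k^\arr(z)\big)^g .
\]
For $|z|\le1$, the matrix $\Delta_kH_k^\arr(z)$ is dominated entrywise by $M_k$, and $\spr(M_k)<1$. The sum is therefore the inverse in \eqref{eq:u}. This proves (b), and setting $z=1$ gives (c).
\end{proof}

\subsection{Proof of Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each class~$k$ job arrives during exactly one class~$k$ block. Suppose it is the $p$th class~$k$ arrival of a block with backlog $q$ and length $L$, and that it arrives at time $s_p$ within the block. When the block ends, exactly $i=q+p-1$ class~$k$ jobs are ahead of it, all unstarted. Its response time is thus $L-s_p$, plus the lengths of the next $i$ superjobs, plus the length of its own residence. Given the past up to the end of the block, with final phase $e$, the transform of its response time is
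\begin{equation}\label{eq:conditional}
e^{-\theta(L-s_p)}\,\big(H_k^\len(\theta)^iF_k^\len(\theta)\one\big)_e .
\end{equation}

Let $W_i$ be the row vector whose $e$th entry is the expected sum of $e^{-\theta(L-s_p)}$ over the class~$k$ jobs whose block ends in phase $e$ with $i$ jobs ahead of them. A block with backlog $q$ and history $w$ contributes $z^q\tau_{z,\theta}(w)$ to $\sum_iW_iz^i$. Given its initial phase, a superjob is independent of its backlog. So Lemma~\ref{lem:count} gives
\[
\sum_{i\ge0}W_iz^i=v_k^\tg(z,\theta)+u_k(z)H_k^\tg(z,\theta).
\]
By \eqref{eq:conditional}, the expected sum of $e^{-\theta\cdot(\text{response time})}$ over the class~$k$ jobs of a cycle is $\sum_iW_iH_k^\len(\theta)^iF_k^\len(\theta)\one$. This is the numerator of \eqref{eq:main}. The expected number of these jobs is $\alpha_k\one$, which is finite by Theorem~\ref{thm:stability} and positive by Assumption~\ref{as:steady}.

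Finally, the cycles are driven by a finite Markov chain with unique stationary distribution $\pi$. By the strong law for Markov renewal-reward processes, the per-cycle averages of the sum and of the count converge almost surely to these two expectations. Both accumulate monotonically, so partial cycles do not affect the limit of their ratio. The empirical transforms thus converge to \eqref{eq:main}, simultaneously for all rational $\theta$ and then, by monotonicity, for all $\theta$. The limit is the transform of a probability distribution, because every response time in a cycle is finite.
\end{proof}

\subsection{The Formula for the Pause-Resume Model}

Theorem~\ref{thm:pause} already supplies $F_k$ and $H_k$. It remains to remove the integral over job states from \eqref{eq:v}.

\begin{corollary}\label{cor:pause}
In a stable pause-resume model, let
\[
a_j=\alpha_j\,\E\Big[\int_0^{S_j}e^{t\bar Q_j}dt\Big],\qquad
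r_j=a_j\,\overline{\cl{U_j}{j}}\,\Big(I-\overline{\cl{V_j}{j}}\Big)^{-1}.
\]
Then Theorem~\ref{thm:main} holds with the right side of \eqref{eq:v} replaced by
\[
\Big\langle(\pi,0)\,\lst K_{n+1}(\snew)+\sum_{j=k+1}^n\big((a_j,0)\,U_j+(r_j,0)\,V_j\big)\Big\rangle_k ,
\]
again under the class~$k$ tagging mark with $y_k=\dots=y_n=1$.
\end{corollary}

\begin{proof}
By the proof of Theorem~\ref{thm:pause}, $a_j$ is the expected useful work done on class~$j$ in a cycle, sorted by phase, and $r_j$ is the expected number of class~$j$ resumes, sorted by initial phase.

Let $k<j\le n$. A class~$j$ segment with no class~$<j$ arrival is its own $k$-extension. It contributes nothing to $v_k^\tg$ and only a constant to $v_k^\arr$. Since $\Delta_k$ ignores constants, we may omit it. Every other class~$j$ segment either is a failed resume and a pause, or ends with a preempting batch and a pause. The former contribute $(r_j,0)V_j$. In the latter, the part before the batch has no class~$\le k$ arrival, so its weight has first row $(1,0)$. These segments contribute $(a_j,0)U_j$.
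\end{proof}

\begin{remark}
The substitutions can be evaluated without expanding any series. If $X=\sum_\zeta\zeta\,\Pi_\zeta$ is a spectral decomposition, then $P[y\to X]=\sum_\zeta P(\zeta)\Pi_\zeta$, and Jordan blocks add derivatives of $P$. All matrices have order at most $2m$. However, the substitutions are nested, so direct evaluation may take time exponential in $n$. We make no claim of efficiency for many classes.
\end{remark}

\section{Special Cases and Consequences}\label{sec:special}

We now compare our results with the Poisson theory. Proofs not given here are in Appendix~\ref{app:special}.

\subsection{Poisson Arrivals}

Call a local model a \emph{Poisson model} if $m=1$, the classes arrive as independent Poisson processes with rates $\lambda_i>0$, and the length and next state of a class~$j$ segment are determined nonanticipatively by the job's state, private randomness, and the class~$<j$ arrivals.

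Let $R_j$ be the total length of a class~$j$ job's segments. Let $\rho=\sum_{j\le n}\lambda_j\E[R_j]$, let $\lambda_{<j}=\sum_{i<j}\lambda_i$, and let $\lambda_{n+1}=(1-\rho)/\E[R_{n+1}]$. For a function $f$ of histories, define
\[
\nu_k[f]=\sum_{j=k+1}^{n+1}\lambda_j\,\E\Big[\sum_{\text{segments $w$ of a class $j$ job}}f(w)\Big].
\]
Fix $\theta>0$. Under the scalar mark with $y_k=\dots=y_n=1$, let $b_i=\cl{y_i}{k}$ for $i<k$, and let $h=H_k$. These are the transforms of the class~$<k$ busy periods started by one class~$i$ job and one class~$k$ job, as in \cite[Corollary~3.11]{RPS}. Set
\[
b^A=\prod_{i<k}b_i^{A_i},\qquad \psi=\theta-\lambda_k(1-h),\qquad \eta=\theta+\sum_{i<k}\lambda_i(1-b_i).
\]

\begin{corollary}\label{cor:poisson}
In a stable Poisson model satisfying Assumption~\ref{as:steady}, we have $\psi>0$ and
\begin{equation}\label{eq:poisson}
\lst T_k(\theta)=\frac{F_k^\len(\theta)}{\psi}\;
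\nu_k\Big[1-h^{A_k}b^A+\frac{\psi}{\lambda_k}\,\tau_{h,\theta}\,b^A\Big].
\end{equation}
\end{corollary}

This answers the question of \cite[Section~6]{RPS}, with the ordered segment transform as the desired object. Under the scalar mark, summing its kernel powers gives the job joint transform:
\[
\lst{\mathcal J}_j(\theta,\vec y)=\sum_{s\ge1}\lst K_j^{\,s}(\snew,\{\sdone\}).
\]
Under the tagging mark, its first row gives the means of $h^{A_k}b^A$ and $\tau_{h,\theta}b^A$ in \eqref{eq:poisson}. The extra work is the factor $\lst X_k^*$ in the decomposition $\lst T_k=(1-M_k)\theta F_k^\len\lst X_k^*/\psi$. So whenever that decomposition holds, $\lst X_k^*(\theta)$ is the $\nu_k$ term of \eqref{eq:poisson} divided by $(1-M_k)\theta$.

\begin{corollary}\label{cor:closed}
Consider the pause-resume model with independent Poisson arrivals, and let $\sigma_j=\lambda_j\E[S_j]$. If
\[
\rho=\sum_{j=1}^n\sigma_j\bigg(1+\frac{\lambda_{<j}\E[C_j+D_j]}{\lst D_j(\lambda_{<j})}\bigg)<1,
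\]
then $\lst T_k(\theta)$ is given by \eqref{eq:intro}.
\end{corollary}

\begin{remark}\label{rem:correction}
The May 2026 version of \cite{RPS} describes $X_k^*$ as an eight-case mixture in its Section~5.4. Take $n=2$ and $k=1$, and write $d=\lst D_2(\lambda_1)$. The weights listed there, multiplied by $1-\sigma_1$, sum to
\[
(1-\rho)+\sigma_2+\frac{\sigma_2}{d}\Big(1-d+\lambda_1\E[C_2]+\lambda_1\E\big[D_2(1-e^{-\lambda_1D_2})\big]\Big),
\]
which equals
\[
1-\sigma_1+\frac{\sigma_2}{d}\,\E\big[1-(1+\lambda_1D_2)e^{-\lambda_1D_2}\big].
\]
The weights thus sum to more than one whenever $\P[D_2>0]>0$, and the stated transform then exceeds one near $\theta=0$. The excess arises because the part of a failed resume before its first class~$1$ arrival is counted twice. This does not affect the stability and busy period results of \cite{RPS}.
\end{remark}

\subsection{Scalar Arguments Do Not Suffice}

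One might hope to manage with the joint law of each segment's length and arrival counts. The next result shows that this is not enough.

\begin{proposition}\label{prop:scalar}
There are two stable Poisson models whose ordered segment transforms agree under every mark of dimension $1$, but whose distributions of $T_1$ differ.
\end{proposition}

\begin{proof}
Take two classes with $\lambda_1+2\lambda_2<1$. Every job is one segment, and idle segments end at the first arrival. Class~$1$ jobs have length $1$. A class~$2$ job has length $2$ if exactly one class~$1$ job arrives during its first time unit and does so at a time in a set $J$. Otherwise it has length $1$. The first model has $J=[0,\frac12]$ and the second has $J=(\frac12,1]$. Both are stable, since $M_1=\lambda_1$ and $M_2\le2\lambda_2/(1-\lambda_1)$.

The joint law of $(L,A_1,A_2)$ is the same in both models, which proves the first claim. In \eqref{eq:poisson} with $k=1$, only the mean of $\tau_{h,\theta}$ over a class~$2$ segment can differ. Within it, only the term for a lone arrival in $[0,1]$ differs. The difference is
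\[
\lambda_1e^{-\lambda_1}(1-e^{-\theta})\bigg(\int_{1/2}^1e^{-\theta(1-t)}dt-\int_0^{1/2}e^{-\theta(1-t)}dt\bigg)>0 .\qedhere
\]
\end{proof}

\subsection{Stability Under Markovian Arrivals}

With Poisson arrivals, $\rho$ is nondecreasing in the mean pause lengths, so a longer pause never stabilizes a system. This fails for Markovian arrivals, even with two phases.

\begin{proposition}\label{prop:paradox}
Let $N\ge10$ be an integer. Consider two-class pause-resume models in which class~$1$ jobs have size $0$ and arrive as a renewal process, and class~$2$ jobs arrive as an independent Poisson process with rate $\lambda_2$.
\begin{itemize}
\item[(a)] Let class~$1$ interarrival times be exponential, with rate $1$ with probability $1/N$ and with rate $N^2$ otherwise. Let $S_2$ be exponential with mean $1$. Let $D_2=N$ with probability $1/N$, and $D_2=0$ otherwise.
\begin{itemize}
\item With $C_2=0$, the model is unstable for $\lambda_2\ge6/N$.
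\item With $C_2=1$, it is stable for $\lambda_2<1/7$.
\item With $C_2=1$ and Poisson class~$1$ arrivals of the same rate, it is unstable for $\lambda_2\ge1/N$.
\end{itemize}
\item[(b)] Let class~$1$ interarrival times be Erlang with $N$ stages and mean $1$. Let $S_2=D_2=2$ and $C_2=0$. The model is unstable for $\lambda_2\ge1/N$. With Poisson class~$1$ arrivals of the same rate, it is stable for $\lambda_2\le1/32$.
\end{itemize}
\end{proposition}

In (a), the pause makes the server sit out the rest of a burst instead of resuming many times within it. This raises the sustainable class~$2$ arrival rate by a factor of at least $N/42$. Together, (a) and (b) show that the Poisson threshold can be too small or too large by an unbounded factor.

\section{Conclusion}

We have extended the transform analysis of static priority with overhead from one protocol under Poisson arrivals to all local models with finitely many phases. The ordered segment transform determines busy periods, the stability region, and response time, so analyzing a new protocol reduces to describing one segment.

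Two problems remain. One is to evaluate \eqref{eq:main} efficiently when there are many classes. The other is suggested by Proposition~\ref{prop:paradox}: since waiting before a resume can raise throughput, one would like to know the best rule for when to resume under bursty arrivals.

\begin{thebibliography}{99}\small

\bibitem{ALH} A.~S. Alfa, B.~Liu, and Q.-M. He. Discrete-time analysis of MAP/PH/1 multiclass general preemptive priority queue. \emph{Naval Research Logistics} 50, 2003.

\bibitem{AG} S.~Asmussen and P.~W. Glynn. On preemptive-repeat LIFO queues. \emph{Queueing Systems} 87, 2017.

\bibitem{Eisenberg} M.~Eisenberg. Two queues with changeover times. \emph{Operations Research} 19(2), 1971.

\bibitem{EAH} P.~A. Ernst, S.~Asmussen, and J.~J. Hasenbein. Stability and busy periods in a multiclass queue with state-dependent arrival rates. \emph{Queueing Systems} 90, 2018.

\bibitem{Fliess} M.~Fliess. Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France} 109, 1981.

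\bibitem{Gaver} D.~P. Gaver. A waiting line with interrupted service, including priorities. \emph{Journal of the Royal Statistical Society B} 24(1), 1962.

\bibitem{Goerg} C.~Goerg. Evaluation of the optimal SRPT strategy with overhead. \emph{IEEE Transactions on Communications} 34(4), 1986.

\bibitem{HA} Q.-M. He and A.~S. Alfa. The MMAP[K]/PH[K]/1 queues with a last-come-first-served preemptive service discipline. \emph{Queueing Systems} 29, 1998.

\bibitem{HN} Q.-M. He and M.~F. Neuts. Markov chains with marked transitions. \emph{Stochastic Processes and their Applications} 74, 1998.

\bibitem{Horvath} G.~Horv\'ath. Efficient analysis of the MMAP[K]/PH[K]/1 priority queue. \emph{European Journal of Operational Research} 246(1), 2015.

\bibitem{Mevert} P.~Mevert. A priority system with setup times. \emph{Operations Research} 16(3), 1968.

\bibitem{Miskoy} G.~K. Mi\c{s}koy. On mixed priority service problem in systems with switching losses. \emph{Automation and Remote Control} 39(2), 1978.

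\bibitem{Neuts} M.~F. Neuts. \emph{Structured Stochastic Matrices of M/G/1 Type and Their Applications}. Marcel Dekker, 1989.

\bibitem{RPS} S.~Ramakrishna, E.~Peng, and Z.~Scully. Priority scheduling in the M/G/1 with preemption overhead. arXiv:2605.01522, May 2026.

\bibitem{Ramaswami} V.~Ramaswami. A stable recursion for the steady state vector in Markov chains of M/G/1 type. \emph{Stochastic Models} 4(1), 1988.

\bibitem{SSAH} A.~Sleptchenko, J.~Selen, I.~Adan, and G.-J. van Houtum. Joint queue length distribution of multi-class, single-server queues with preemptive priorities. \emph{Queueing Systems} 81, 2015.

\bibitem{TH} T.~Takine and T.~Hasegawa. The workload in the MAP/G/1 queue with state-dependent services: its application to a queue with preemptive resume priority. \emph{Stochastic Models} 10(1), 1994.

\bibitem{VanLoan} C.~F. Van Loan. Computing integrals involving the matrix exponential. \emph{IEEE Transactions on Automatic Control} 23(3), 1978.

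\bibitem{VK} M.~I. Volkovinskii and A.~N. Kabalevskii. Service with mixed priorities in systems with losses on switchover. \emph{Automation and Remote Control} 36(11), 1975.

\end{thebibliography}

\appendix

\section{Notation Table}\label{app:notation}

\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Notation & Description & Defined in\\
\midrule
$L$, $A_i$ & length and arrival counts of a history & Section~\ref{sec:model}\\
$\lst K_k$ & ordered segment transform & Definition~\ref{def:ost}\\
$\tau_{z,\theta}$ & tagged weight of a history & \eqref{eq:tag}\\
$\cl{\cdot}{k}$ & clearing of the class $<k$ jobs & \eqref{eq:clear}\\
$\Phi_k$ & measure of the segments of a job & \eqref{eq:Phi}\\
$F_k$, $H_k$, $G_k$ & transforms of a residence, superjob, and descent & \eqref{eq:FH}, \eqref{eq:G}\\
$\Delta_k$, $M_k$ & passage from blocks to children; mean child matrix & \eqref{eq:Delta}\\
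$v_k$, $u_k$, $\alpha_k$ & supersetups, superjobs, and job starts in a cycle & \eqref{eq:v}, \eqref{eq:u}\\
\bottomrule
\end{tabular}
\end{center}

\section{Deferred Stability and Busy Period Proofs}\label{app:stability}

\begin{proof}[Proof of Theorem~\ref{thm:busy}]
We use induction on $k$. A $1$-extension is just a segment, so (a) holds for $k=1$. Assume (a) for $k$.

\emph{Proof of (b).} If a class~$k$ job is unfinished after a segment, then it is selected again when the $k$-extension of that segment ends. By (a) and induction on $s$, $\Phi_k^{(s)}(dx)$ is the transform of the piece from the job's start to the start of its $(s+1)$st segment, restricted to that segment existing and starting in $dx$. This gives the meaning of $\bar\Phi_k$. Appending a final segment gives the residence, and appending the $k$-extension of a final segment gives the superjob. The latter has transform $\int\Phi_k(dx)\cl{\lst K_k(x,\{\sdone\})}{k}$. This equals $\cl{F_k}{k}$, because $\Phi_k$ is free of $y_1,\dots,y_{k-1}$.

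\emph{Proof of (c).} Let $G$ be the transform of a descent. The number of class~$k$ jobs drops by at most one in each superjob. So a descent is a superjob, with some number $r$ of class~$k$ arrivals, followed by $r$ descents. Hence $G=H_k[y_k\to G]$.

Let $G^{(s)}$ be the part of $G$ coming from descents with at most $s$ superjobs. Then $G^{(0)}=0$, $G^{(s)}\uparrow G$, and $G^{(s+1)}\le H_k[y_k\to G^{(s)}]$. Let $X_0=0$ and $X_{s+1}=H_k[y_k\to X_s]$. By induction, $G^{(s)}\le X_s\le X_{s+1}\le G'$ for every nonnegative solution $G'$. Thus $G$ is the least solution and $X_s\uparrow G$.

\emph{Proof of (a) for $k+1$.} A segment of class $j\ge k+1$ starts with no class~$\le k$ job present. Its $k$-extension therefore ends at a $k$-epoch, and the class~$k$ jobs then present are exactly those that arrived during the extension. If there are $r$ of them, the $(k+1)$-extension continues for exactly $r$ descents. So the coefficient of $y_k^r$ is multiplied on the right by $G_k^r$, which is the substitution $[y_k\to G_k]$.
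\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generations}]
Put the first superjob of the descent in generation $0$, and the children of generation $g$ in generation $g+1$. A descent, whether or not it ends, consists of its first superjob followed by the descents of that superjob's children. So every other superjob that starts during the descent has a unique parent, which precedes it, and it lies in exactly one generation.

The generation and backlog of a superjob are determined by the past at its start. Given that past, its class~$k$ arrivals and final phase are governed by $H_k^\arr$. By Observation~\ref{obs:children}, passing from one generation to the next multiplies the generating function on the right by $\Delta_kH_k^\arr(z)$. Summing over generations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
\emph{Necessity.} Start with one class~$k$ job in phase $e$. Its own segments have expected cost $(\kappa_k)_e$. By Lemma~\ref{lem:generations}, the expected number of superjobs in its descent is $(\sum_gM_k^g\one)_e$. Each quantity is at most the expected cost until the first empty epoch, so stability makes both finite for every $e$. Convergence of $\sum_gM_k^g$ implies $\spr(M_k)<1$.

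\emph{Sufficiency.} We show by induction that there are finite constants $\beta_k$ with the following property. Suppose that at a decision epoch there are $a$ jobs of class~$\le k$, all unstarted. Then the expected cost until the first decision epoch with no class~$\le k$ job is at most $\beta_ka$. We may take $\beta_0=0$.

Assume the claim for $k-1$. A segment's arrivals number at most its cost, so a class~$k$ superjob has expected cost at most $(1+\beta_{k-1})\|\kappa_k\|_\infty$ from any phase. By Lemma~\ref{lem:generations}, a descent has expected cost at most
\[
\gamma=(1+\beta_{k-1})\,\|\kappa_k\|_\infty\,\|(I-M_k)^{-1}\one\|_\infty<\infty .
\]
Each segment costs at least $1$, so descents end almost surely. Starting from $a$ jobs, the server first clears the class~$<k$ jobs, at expected cost at most $\beta_{k-1}a$. The expected number of class~$k$ jobs then present is at most $a+\beta_{k-1}a$, and each needs one descent. So we may take $\beta_k=\beta_{k-1}+(1+\beta_{k-1})\gamma$.

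The case $k=n$ gives stability. It also bounds the expected cost of a cycle by $1+\beta_n$ times that of an idle segment. Finally, $\bar G_k\one\le\one$, with equality under stability, so the last claim follows from \eqref{eq:Delta}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Let $q=\max_e|(\Lambda_0)_{ee}|$. Work on a class~$k$ job is interrupted at most $q\E[S_k]$ times in expectation. Given the past, each resume succeeds with probability at least $\lst D_k(q)>0$. So the expected numbers of pauses and of resumes are each at most $q\E[S_k]/\lst D_k(q)$. Each overhead length is independent of the past at its start, so by Wald's identity the job's segments have finite expected total length. Jobs arrive at bounded intensity, so the expected number of arrivals during these segments is also finite. Thus $\kappa_k$ is finite. An idle segment has a phase-type length and one batch of finite mean size.

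Now assume stability. Choose a transition of positive rate that brings a batch, and let $e^*$ be its final phase. By irreducibility, this transition eventually occurs from any initial phase. If no further transition occurred, the system would empty after a finite time that is independent of the exponential holding time in $e^*$. So with positive probability, the next empty epoch has phase $e^*$. Hence $e^*$ is accessible from every phase in the chain of empty epochs, and $\pi$ is unique.

Each cycle contains a batch, so the cycles cover all of time. If some class never arrived in a cycle started from $\pi$, then by stationarity it would never arrive at all. This contradicts its positive arrival rate.
\end{proof}

\section{Proofs for the Special Cases}\label{app:special}

\begin{proof}[Proof of Corollary~\ref{cor:poisson}]
Let $\bar t$ be the mean cycle length. Wald's identity gives $\alpha_j=\lambda_j\bar t$ for $j\le n$. Hence $\bar t=\E[R_{n+1}]+\rho\bar t$, so also $\alpha_{n+1}=1=\lambda_{n+1}\bar t$. Dividing $v_k$, $u_k$, and $\alpha_k$ by $\bar t$ leaves \eqref{eq:main} unchanged. After this division, $\alpha_k=\lambda_k$, and sums over class~$>k$ segments are given by $\nu_k$.

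Write $\omega=\lambda_k(1-z)$. Suppose a piece has length $B$ independent of the class~$k$ arrival process. Then $\E[z^{A_k}]=\lst B(\omega)$, and for $\omega\ne\theta$,
\begin{equation}\label{eq:independent}
\E[\tau_{z,\theta}]=\E\int_0^B\lambda_ke^{-\omega t}e^{-\theta(B-t)}dt
=\lambda_k\frac{\lst B(\omega)-\lst B(\theta)}{\theta-\omega}.
\end{equation}
This applies to a superjob and to the part of a supersetup after its first segment, because class~$\le k$ segments ignore class~$k$ arrivals. In particular, $M_k$ is $\lambda_k$ times the mean superjob length, so $\psi\ge\theta(1-M_k)>0$.

Since $m=1$, the substitution in \eqref{eq:main} simply sets $z=h$, and then $\theta-\omega=\psi$. Also $\bar G_k=1$, so $(1-z)\Delta_kP(z)=P(1)-P(z)$. Equation \eqref{eq:u} therefore gives
\[
u_k(z)\big(H_k^\arr(z)-z\big)=v_k^\arr(1)-v_k^\arr(z).
\]
By \eqref{eq:independent}, $H_k^\tg(h,\theta)=\lambda_k(H_k^\arr(h)-h)/\psi$. Thus
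\begin{equation}\label{eq:first}
u_k(h)H_k^\tg(h,\theta)=\frac{\lambda_k}{\psi}\big(\nu_k[1]-v_k^\arr(h)\big).
\end{equation}

Substitution of scalars respects products. So given the first segment of a supersetup, the length of the remainder has transform $b^A$ at $\theta$. The tagged arrival falls either in the first segment or in the remainder. Applying \eqref{eq:independent} to the remainder gives
\begin{equation}\label{eq:second}
v_k^\tg(h,\theta)=\nu_k\big[\tau_{h,\theta}b^A\big]+\frac{\lambda_k}{\psi}\Big(v_k^\arr(h)-\nu_k\big[h^{A_k}b^A\big]\Big).
\end{equation}
Adding \eqref{eq:first} and \eqref{eq:second} and multiplying by $F_k^\len(\theta)/\lambda_k$ gives \eqref{eq:poisson}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:closed}]
Work on a class~$j$ job is interrupted $\lambda_{<j}\E[S_j]$ times on average. Each interruption causes a geometric number of pause-resume pairs, with mean $1/\lst D_j(\lambda_{<j})$. This gives the stated $\rho$, as in \cite{RPS}. When $\rho<1$, busy periods have finite mean length and finite mean number of jobs \cite[Section~3.3]{RPS}. Every segment ends with a completion or contains an arrival, so the model is stable in our sense. Corollary~\ref{cor:poisson} applies, with $F_k^\len(\theta)=h$.

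Let $f$ be the function inside $\nu_k$ in \eqref{eq:poisson}. Fix $j>k$ and write $\ell=\lambda_{<j}$. On a class~$j$ segment with no class~$<j$ arrival, $f=0$. Otherwise, let $Y$ be the time from the first class~$<j$ arrival to the end of the segment. This time is independent of the class of that arrival and of all later arrivals. Put
\[
\xi=\eta-\psi=\lambda_k(1-h)+\sum_{i<k}\lambda_i(1-b_i).
\]
The first class~$<j$ arrival contributes a factor with mean $1-\xi/\ell$ to $h^{A_k}b^A$, and it has class~$k$ with probability $\lambda_k/\ell$. Tagging either that arrival or a later one, we get
\begin{align*}
\E[h^{A_k}b^A\mid Y]&=\Big(1-\frac\xi\ell\Big)e^{-\xi Y},\\
\E[\tau_{h,\theta}b^A\mid Y]&=\frac{\lambda_k}{\ell}e^{-\eta Y}+\Big(1-\frac\xi\ell\Big)\int_0^Y\lambda_ke^{-\xi t}e^{-\eta(Y-t)}dt .
\end{align*}
The integral is $\lambda_k(e^{-\xi Y}-e^{-\eta Y})/\psi$, so
\[
\E[f\mid Y]=1-\Big(1-\frac\eta\ell\Big)e^{-\eta Y}.
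\]

Three kinds of segment contribute to $\nu_k[f]$. For $j\le n$, write $d=\lst D_j(\ell)$.
\begin{itemize}
\item \emph{Idle segments} ($j=n+1$) occur at rate $(1-\rho)\ell$ and have $Y=0$. They contribute $(1-\rho)\eta$.
\item \emph{Segments in which work is interrupted} occur at rate $\sigma_j\ell$ and have $Y=C_j$. They contribute $\sigma_j\big(\ell-(\ell-\eta)\lst C_j(\eta)\big)$.
\item \emph{Failed resumes.} Resumes occur at rate $\sigma_j\ell/d$. Let $t_0$ be the time from the start of a resume to the next class~$<j$ arrival, which is exponential with rate $\ell$. The resume fails when $t_0<D_j$, and then $Y=D_j-t_0+C_j$. Direct integration gives
\[
\Big(1-\frac\eta\ell\Big)\E\big[e^{-\eta(D_j-t_0)};\,t_0<D_j\big]=\lst D_j(\eta)-d .
\]
So failed resumes contribute $(\sigma_j\ell/d)\big(1-d-\lst C_j(\eta)(\lst D_j(\eta)-d)\big)$.
\end{itemize}
The last two contributions sum to $\sigma_j\big(\eta\lst C_j(\eta)+\ell(1-\lst C_j(\eta)\lst D_j(\eta))/d\big)$. Summing over $j$ gives \eqref{eq:intro}.
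\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:paradox}]
Class~$1$ jobs take no time, so $M_1=0$. Let $\ell_e$ be the mean length of a class~$2$ superjob started in phase $e$. This length is independent of the class~$2$ arrivals, so $((H_2^\arr)'(1)\one)_e=\lambda_2\ell_e$. The spectral radius of a nonnegative matrix lies between its smallest and largest row sums. By Theorem~\ref{thm:stability} and Lemma~\ref{lem:regular}, the model is therefore stable if $\lambda_2\max_e\ell_e<1$ and unstable if $\lambda_2\min_e\ell_e\ge1$.

\emph{Proof of (a).} Call the phase \emph{slow} or \emph{fast} according to whether the current interarrival rate is $1$ or $N^2$. Note that $\E[D_2]=1$ and that $S_2$ is memoryless.

Let $C_2=0$. From either phase, the job is preempted with probability at least $1/2$. After each preemption, with probability at least $(1-1/N)^3\ge1-3/N$, the new phase is fast, the resume has length $0$, and another arrival precedes completion. So the expected number of preemptions is at least $N/6$. Each is followed by a resume of mean $1$, drawn independently of the past. Hence $\ell_e\ge N/6$.

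Let $C_2=1$. The phase moves from fast to slow at rate $N$, and from slow to fast at rate less than $1$. So whatever the phase at the start of a pause, it is fast at the end with probability at most $1/N+e^{-N}\le2/N$. Thus, with probability at least
\[
\Big(1-\frac2N\Big)\Big(1-\frac1N\Big)\cdot\frac12\ge\frac13,
\]
the pause ends in the slow phase, the resume has length $0$, and the job completes before the next arrival. The expected number of pause-resume pairs is at most $3$, and so $\ell_e\le1+3\cdot2=7$.

The mean class~$1$ interarrival time is at most $2/N$, so $\lambda_1\ge N/2$. With Poisson arrivals of this rate and $C_2=1$, the mean superjob length is $1+2\lambda_1/\lst D_2(\lambda_1)\ge N$.

\emph{Proof of (b).} From any phase, the time to the next class~$1$ arrival is stochastically at most a full interarrival time, which has mean $1$ and variance $1/N$. By Chebyshev's inequality, it exceeds $2$ with probability at most $1/N$. So the job is preempted with probability at least $1-1/N$, and each resume succeeds with probability at most $1/N$. Hence $\ell_e\ge2N(1-1/N)\ge N$. With Poisson arrivals of rate $1$, the mean superjob length is $2(1+2e^2)<32$.
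\end{proof}

\end{document}
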